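# Optimal Two-Grid Bounds for Rooted Unsmoothed Aggregation with Many Strong Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the two-grid bound of the CF-UAMG method of Fan, Hu, Huang, and Xu can be improved while every aggregate remains a root together with points that strongly depend on it. We consider symmetric positive definite M-matrices of order $n$ with nonnegative row sums. Let $m$ be an effective number of strong connections per row, and let $\gamma$ be the largest ratio of a diagonal entry to the total strong weight in its row. The CF-UAMG bound $K_0$ on the approximation constant can grow linearly with the row length. We prove that, for every $\alpha\ge0$ and $0<\varepsilon\le1$, reassigning points and allowing $((1+\varepsilon)\alpha+C_\varepsilon)n/m$ more aggregates gives the bound $(1+\varepsilon)(2\gamma+1+e^{-\alpha}K_0)$. As $m\to\infty$, a total of $(1+o(1))n\ln m/m$ aggregates suffices for the bound $(1+o(1))(2\gamma+1)$. This is $3+o(1)$ for slightly shifted Laplacians of arbitrary regular graphs of growing degree. Three classes of examples show that, for rooted aggregates, the rate $e^{-\alpha}$ is optimal, the constant $2\gamma+1$ is optimal for coarse grids of size $o(n)$, and linear growth is unavoidable if the roots must be independent. The construction uses eigenvectors and is informative only for large $m$.

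## 1. Introduction

Discretized diffusion, nonlocal, and network models lead to linear systems
$$Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is often a symmetric positive definite M-matrix with nonnegative row sums. Algebraic multigrid (AMG) [1] is a standard solver for such systems. Its unsmoothed aggregation variant (UA-AMG) partitions the unknowns into $n_c$ aggregates and uses piecewise constant interpolation. With a point smoother, the two-grid convergence of UA-AMG is governed by one approximation constant $\beta$. The aim of coarsening is to make both $\beta$ and $n_c$ small.

Many aggregation algorithms build an aggregate from a root and its neighbors [2]. The recent CF-UAMG method of Fan, Hu, Huang, and Xu [3] takes its roots from a PMIS coarse/fine splitting [4]. Its aggregation algorithm, CF-UA, ensures that each nonroot point strongly depends on its root. From this property they derive
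$$\beta\le \frac{\eta(s-2+\theta)}{\theta}, \tag{1.2}$$
where $\theta$ is the strength threshold, $s$ is the maximum number of nonzeros per row, and $\eta$ bounds the diagonal dominance ratios. They observe that (1.2) gives no uniform bound for dense matrices.

Other approaches control $\beta$ in different ways. Napov and Notay bound it by the quality of the worst aggregate and reject aggregates that fail a test [5]. Their degree-aware rooted aggregation produces large aggregates [6], from which points are then removed until the test is passed [7]. Global eigenvectors give the best coarse space of each dimension [8], and local eigenvectors combined with overlapping smoothers give uniform bounds [9], but these spaces are not piecewise constant. Graph coarsening results [10, 11] estimate how well contraction preserves a prescribed eigenspace. On the combinatorial side, a graph of minimum degree $q$ can be covered by $(1+o(1))n\ln q/q$ stars [12, 13], and this is best possible [14]. These covering results give no control of $\beta$.

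We note that a long row makes (1.2) large, but it may also offer many admissible roots. Estimates made one aggregate at a time cannot benefit from this freedom, because they discard the connections between aggregates (Remark 4.5). We therefore choose all roots and assignments against a global spectral barrier. With the parameters $m$ and $\gamma$ of (2.2), and for the matrices and rooted aggregates of Section 2.1, we obtain the following results.

- Let $K_0$ be the bound proved in [3] for a given output of CF-UA. About $\alpha n/m$ further aggregates reduce it to about $2\gamma+1+e^{-\alpha}K_0$. Starting from scratch, $(1+o(1))n\ln m/m$ aggregates give $\beta\le(1+o(1))(2\gamma+1)$ as $m\to\infty$ (Theorem 4.2 and Corollary 4.4).
- If the roots must be independent, the linear dependence on $s$ cannot be removed. For $\theta=1$, CF-UA attains (1.2) in a limit (Proposition 5.1).
- There are matrices on which $\alpha n/m$ further aggregates always leave $\beta\ge e^{-\alpha}K_0/25$, for $\alpha$ up to any fixed fraction of $\ln m$ (Theorem 5.3).
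- There are matrices on which $n_c=o(n)$ forces $\beta\ge(1-o(1))(2\gamma+1)$ as $m\to\infty$ (Theorem 5.4).

We know of no earlier result that gives bounded $\beta$ with $o(n)$ rooted aggregates on all regular graphs of growing degree.

The proof combines the averaging argument behind greedy covering [12], a barrier in the spirit of Batson, Spielman, and Srivastava [15], and pessimistic estimators [16]. Related ways of rounding fractional choices under spectral constraints appear in [17, 18]. What is specific here is a single potential that controls the number of roots, the spectral error, and the fraction of the old aggregation that survives.

Section 2 fixes the notation. The construction is described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Aggregation basics

### 2.1. Rooted aggregation

Throughout, $A$ is a symmetric positive definite M-matrix with nonnegative row sums $\sigma_i$, and every row has a nonzero off-diagonal entry. Write $\Omega=\{1,\dots,n\}$, $d_i=a_{ii}$, and $D=\operatorname{diag}(d_i)$. Let $w_{ij}=-a_{ij}$ for $i\ne j$, and $w_{ii}=0$. Then
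$$\|x\|_A^2=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_i\sigma_ix_i^2. \tag{2.1}$$
For fixed $\theta\in(0,1]$, the point $i$ strongly depends on the points of
$$S_i=\{j:\ w_{ij}\ge\theta\max_kw_{ik}\}.$$
Let $\bar w_i=\sum_{j\in S_i}w_{ij}$, and define
$$\gamma=\max_i\frac{d_i}{\bar w_i},\qquad \nu_c=\max_i\frac{w_{ic}}{\bar w_i},\qquad \nu=\sum_{c\in\Omega}\nu_c,\qquad m=\frac n\nu. \tag{2.2}$$
Clearly $\gamma\ge1$ and $1\le m\le n$. Suppose that every row has at least $m_0$ strong connections, and that $d_i\le\eta\sum_jw_{ij}$. Since the strong connections are the largest ones in their row,
$$m\ge\theta m_0,\qquad \gamma\le\eta(s-1)/m_0. \tag{2.3}$$

A *rooted aggregation* $\mathcal G$ is given by a map $r:\Omega\to\Omega$ with $r(i)\in S_i\cup\{i\}$ and $r(r(i))=r(i)$. The fixed points of $r$ are the roots, and its nonempty fibers are the aggregates. Put
$$K(\mathcal G)=\max_{i:\,r(i)\ne i}\frac{d_i}{w_{i,r(i)}},$$
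with $K(\mathcal G)=0$ if every point is a root. The analysis in [3, Section 4.1] shows that $\beta\le K(\mathcal G)\le\eta(s-2+\theta)/\theta$.

CF-UA produces a rooted aggregation. In our examples that involve it, all connections have equal weight, and it then works as follows. Each point receives a measure equal to its degree plus an independent uniform random number in $(0,1)$. In each PMIS round, the undecided points whose measure exceeds that of all undecided neighbors become roots, and their neighbors become nonroots. The roots form a maximal independent set, and every other point joins an adjacent root.

### 2.2. The approximation constant

Let $P$ be the matrix whose columns are the indicator vectors of the aggregates, and let $T=I-P(P^TAP)^{-1}P^TA$. Define
$$V_G(x)=\min_{t\in\mathbb R}\sum_{i\in G}d_i(x_i-t)^2,\qquad \beta(\mathcal G)=\max_{x\ne0}\frac{\sum_{G\in\mathcal G}V_G(x)}{\|x\|_A^2}. \tag{2.4}$$
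Let $\hat A=D^{-1/2}AD^{-1/2}$, so that $0\prec\hat A\preceq2I$. Let $Q$ be the orthogonal projection onto $\operatorname{range}(D^{1/2}P)^\perp$. The following standard facts (compare [19]) show that bounds on $\beta$, in either direction, are bounds on the actual convergence factor.

**Lemma 2.1.** *We have $\beta=\lambda_{\max}(Q\hat A^{-1}Q)$. If $n_c<n$, then $\beta$ is the smallest constant such that $\|Te\|_A^2\le\beta\|ATe\|_{D^{-1}}^2$ for all $e$. Moreover, for $0<\omega<1$ the operator $E_{\rm TG}=(I-\omega D^{-1}A)T$ satisfies*
$$1-\frac{2\omega}\beta\le\|E_{\rm TG}\|_A^2\le1-\frac{2\omega(1-\omega)}\beta. \tag{2.5}$$

*Proof.* Since $\sum_GV_G(x)=\|QD^{1/2}x\|^2$, we have
$$\beta=\lambda_{\max}(\hat A^{-1/2}Q\hat A^{-1/2})=\lambda_{\max}(Q\hat A^{-1}Q).$$
As $v$ runs over $\operatorname{range}T$, the vector $f=D^{-1/2}Av$ runs over $\operatorname{range}Q$. We have $\|v\|_A^2=f^T\hat A^{-1}f$ and $\|Av\|^2_{D^{-1}}=\|f\|^2$, which proves the second claim. Finally,
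$$\|(I-\omega D^{-1}A)v\|_A^2=\|v\|_A^2-2\omega\|f\|^2+\omega^2f^T\hat Af.$$
As $T$ is an $A$-orthogonal projection and $0\preceq\hat A\preceq2I$, this gives (2.5). ∎

## 3. Barrier-based rooted aggregation

The input is a rooted aggregation $\mathcal G_0$ with root map $r_0$ and $K_0=K(\mathcal G_0)$, parameters $\alpha\ge0$ and $0<\varepsilon\le1$, and a switch $z\in\{0,1\}$. Points that are never assigned fall back on their roots in $\mathcal G_0$. The choice $z=1$ charges for each such point. We use the constants
$$\delta=\frac\varepsilon2,\qquad a=1+\delta,\qquad \xi=\frac{\delta^2}{12},\qquad \Lambda=2\gamma+e^{-\alpha}K_0,\qquad u=(1+\varepsilon)\Lambda .$$

### 3.1. Aggregation procedure

#### Stage 1: Embedding and initialization

Let $A\phi_j=\lambda_jD\phi_j$, $j=1,\dots,n$, with $D$-orthonormal eigenvectors. Let $Y$ be the matrix with columns $(\lambda_j^{-1}-1-\varepsilon)_+^{1/2}\phi_j$, where $t_+=\max\{t,0\}$. Denote its $i$th row by $Y_i^T$. Define
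$$M_{ic}=d_i(Y_i-Y_c)(Y_i-Y_c)^T,\qquad \bar M_i=\sum_cp_{ic}M_{ic},\qquad M_i^0=M_{i,r_0(i)},$$
where $p_{ic}=w_{ic}/\bar w_i$ for $c\in S_i$ and $p_{ic}=0$ otherwise. Note that $\sum_cp_{ic}=1$, $p_{ic}\le\nu_c$, and $M_{ii}=0$.

A state consists of a set $U$ of pending points, a target $\rho(i)\in S_i\cup\{i\}$ for each $i\notin U$, and a number $\tau\ge0$. With it we associate
$$X=uI-\sum_{i\notin U}M_{i,\rho(i)}-a\sum_{i\in U}\bigl(\bar M_i+e^{-\tau}M_i^0\bigr),$$
$$\Psi=\xi\nu\tau+\xi ze^{-\tau}|U|-\ln\det(X/u). \tag{3.1}$$
We set $\Psi=+\infty$ unless $X\succ0$. Since $X\preceq uI$, all three terms of $\Psi$ are nonnegative. Initially $U=\Omega$ and $\tau=\alpha$.

#### Stage 2: Selection of roots

Replace $\tau$ by a minimizer of $\Psi$ over $[0,\infty)$. If $\tau=0$, go to Stage 3. Otherwise compute, for $i\in U$ and $c\in\Omega$,
$$t_{ic}=\operatorname{tr}(X^{-1}M_{ic}),\qquad \ell_i=a\sum_{c}p_{ic}t_{ic}+ae^{-\tau}t_{i,r_0(i)}+\xi ze^{-\tau},\qquad g_{ic}=\ell_i-at_{ic}.$$
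Let $W_c=\{i\in U: c\in S_i,\ g_{ic}>0\}$, and let $c^*$ maximize $\sum_{i\in W_c}g_{ic}$. Write $\ell(W)=\sum_{i\in W}\ell_i$. Select a pair $(c,W)$ by the first applicable rule.

- **Case 1:** If some $i\in U$ has $\ell_i\ge\delta/4$, take $c=i$ and $W=\{i\}$.
- **Case 2:** If $\ell(W_{c^*})\le\delta/2$, take $c=c^*$ and $W=W_{c^*}$.
- **Case 3:** Take $c=c^*$ and a subset $W\subset W_{c^*}$ with $\delta/4\le\ell(W)\le\delta/2$. It exists because $0\le\ell_i<\delta/4$ for all $i\in U$.

Set $\rho(i)=c$ for $i\in W$ and remove $W$ from $U$. We call this a *move*. Then repeat Stage 2.

#### Stage 3: Completion

Set $\rho(i)=r_0(i)$ for the remaining $i\in U$. Let $r(i)=i$ if $i\in\rho(\Omega)$, and $r(i)=\rho(i)$ otherwise. The map $r$ defines a rooted aggregation with root set $\rho(\Omega)$.

### 3.2. Algorithmic properties

We first show that the spectral constraint has small total size, however the graph is connected.

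**Lemma 3.1.** *We have $Y^TAY\preceq I$ and $\operatorname{tr}(Y^TAY)\le\nu/\varepsilon$. In the initial state, $X\succ0$ and*
$$\Psi\le\Psi_0:=\xi\nu\alpha+\xi ze^{-\alpha}n+\frac\nu\varepsilon\ln\frac4\varepsilon .$$

*Proof.* The eigenvalues of $I-D^{-1}A$ are $\mu_j=1-\lambda_j$, and
$$\sum_j\mu_j^2=\sum_{c}\sum_i\frac{w_{ic}}{d_i}\frac{w_{ic}}{d_c}\le\sum_c\nu_c\sum_i\frac{w_{ic}}{d_c}\le\nu .$$
The matrix $Y^TAY$ is diagonal with entries $h_j=(1-(1+\varepsilon)\lambda_j)_+\in[0,1]$. They satisfy
$$h_j=((1+\varepsilon)\mu_j-\varepsilon)_+\le\frac{(1+\varepsilon)^2\mu_j^2}{4\varepsilon}\le\frac{\mu_j^2}\varepsilon .$$
This proves the first two claims.

For $x=Yy$, (2.1) gives
$$\sum_iy^T\bar M_iy=\sum_i\frac{d_i}{\bar w_i}\sum_{c\in S_i}w_{ic}(x_i-x_c)^2\le2\gamma\|x\|_A^2 .$$
The edges $\{i,r_0(i)\}$ belonging to distinct nonroot points are distinct, so also $\sum_iy^TM_i^0y\le K_0\|x\|_A^2$. Hence the initial state has
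$$X/u\succeq I-\frac a{1+\varepsilon}Y^TAY\succ0 .$$
The function $h\mapsto-\ln(1-ah/(1+\varepsilon))$ is convex on $[0,1]$. It vanishes at $0$ and equals $\ln((1+\varepsilon)/\delta)\le\ln(4/\varepsilon)$ at $1$. Therefore $-\ln\det(X/u)\le\ln(4/\varepsilon)\sum_jh_j$, which completes the proof. ∎

Whenever $\Psi$ is finite, a minimizing $\tau$ exists. Indeed, $\Psi$ is continuous where $X\succ0$, and it tends to infinity as $X$ becomes singular or $\tau\to\infty$. The next lemma is the main step.

**Lemma 3.2.** *Suppose that $\Psi$ is finite and that its minimizer $\tau$ is positive. Then the selected set $W$ is nonempty, and the move decreases $\Psi$ by at least $\ln(1+\xi)$.*

*Proof.* The condition $\partial_\tau\Psi=0$ reads
$$\xi\nu=\sum_{i\in U}\bigl(\xi ze^{-\tau}+ae^{-\tau}t_{i,r_0(i)}\bigr).$$
By the definition of $g_{ic}$, the right-hand side equals $\sum_{i\in U}\sum_cp_{ic}g_{ic}$. Consequently,
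$$\xi\sum_c\nu_c=\sum_c\sum_{i\in U}p_{ic}g_{ic}\le\sum_c\nu_c\sum_{i\in W_c}g_{ic},$$
and so
$$\sum_{i\in W_{c^*}}g_{ic^*}\ge\xi. \tag{3.2}$$
In particular, $W$ is nonempty in all three cases.

Put $\ell=\ell(W)$, $t=\sum_{i\in W}t_{ic}$, and $g=\ell-at$. In Case 1 we have $t=0$. In the other cases $g>0$ and $\ell\le\delta/2$. Thus $t<1$ always.

The move replaces $X$ by $X'=X+N-M$, where
$$N=a\sum_{i\in W}(\bar M_i+e^{-\tau}M_i^0)\succeq0,\qquad M=\sum_{i\in W}M_{ic}\succeq0 .$$
For $B\succeq0$ we have $\det(I+B)\ge1+\operatorname{tr}B$. If moreover $\operatorname{tr}B<1$, then $I-B\succ0$ and $\det(I-B)\ge1-\operatorname{tr}B$. Since $\operatorname{tr}((X+N)^{-1}M)\le t<1$, it follows that $X'\succ0$ and
$$\det X'\ge\det X\,\bigl(1+\operatorname{tr}(X^{-1}N)\bigr)(1-t).$$
The second term of (3.1) decreases by $\zeta=\xi ze^{-\tau}|W|$, and
$$e^\zeta\bigl(1+\operatorname{tr}(X^{-1}N)\bigr)\ge1+\zeta+\operatorname{tr}(X^{-1}N)=1+\ell .$$
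Hence the new potential $\Psi'$ satisfies
$$e^{\Psi-\Psi'}\ge(1+\ell)(1-t)=1+g+(\delta-\ell)t. \tag{3.3}$$

In Case 1, the right-hand side of (3.3) is $1+\ell\ge1+\delta/4\ge1+\xi$. In Cases 2 and 3, it is at least $1+g+\delta t/2$. In Case 2, (3.2) gives $g\ge\xi$. In Case 3, using $g>0$ and $a\le3/2$, we obtain
$$g+\frac\delta2t\ge\frac\delta{2a}(g+at)=\frac{\delta\ell}{2a}\ge\frac{\delta^2}{8a}\ge\xi. \qquad ∎$$

Every move shrinks $U$, and the minimizer is $\tau=0$ once $U$ is empty. The procedure therefore stops after at most $n$ moves. It uses an eigendecomposition and dense matrix operations, and it is meant to establish what rooted aggregates can achieve. We make no claim that it is a practical setup phase.

## 4. Two-grid convergence

### 4.1. Approximation property

The high-frequency part of the spectrum contributes at most $1+\varepsilon$ to $\beta$, whatever the aggregates are.

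**Lemma 4.1.** *Every rooted aggregation satisfies*
$$\beta\le1+\varepsilon+\lambda_{\max}\Bigl(\sum_iM_{i,r(i)}\Bigr).$$

*Proof.* Since $A^{-1}=\sum_j\lambda_j^{-1}\phi_j\phi_j^T$ and $D^{-1}=\sum_j\phi_j\phi_j^T$, we have $A^{-1}\preceq(1+\varepsilon)D^{-1}+YY^T$. Lemma 2.1 then gives $\beta\le1+\varepsilon+\|QD^{1/2}Y\|_2^2$. For $x=Yy$, taking the root value as $t$ in (2.4) yields
$$\|QD^{1/2}Yy\|^2=\sum_GV_G(x)\le\sum_id_i(x_i-x_{r(i)})^2=\sum_iy^TM_{i,r(i)}y. \qquad ∎$$

**Theorem 4.2 (Approximation bound).** *Let $A$ be as in Section 2.1, let $0<\varepsilon\le1$, and put $C_\varepsilon=49\varepsilon^{-3}\ln(4/\varepsilon)$.*

*(a) Let $\mathcal G_0$ be any rooted aggregation, for instance an output of CF-UA, with $n_0$ aggregates and $K_0=K(\mathcal G_0)$. For every $\alpha\ge0$ there is a rooted aggregation with*
$$n_c\le n_0+\bigl((1+\varepsilon)\alpha+C_\varepsilon\bigr)\frac nm,\qquad \beta\le(1+\varepsilon)\bigl(2\gamma+1+e^{-\alpha}K_0\bigr).$$

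*(b) There is a rooted aggregation with*
$$n_c\le\bigl((1+\varepsilon)(1+\ln m)+C_\varepsilon\bigr)\frac nm,\qquad \beta\le(1+\varepsilon)(2\gamma+1).$$

*Proof.* Run the procedure. Let $k$ be the number of moves, and let $U$ be the pending set on entering Stage 3. At that point $\tau=0$ and $X\succ0$. As $a\ge1$ and $M_{ii}=0$,
$$\sum_iM_{i,r(i)}\preceq\sum_iM_{i,\rho(i)}\preceq uI-X\prec uI .$$
Lemma 4.1 gives $\beta\le(1+\varepsilon)(1+\Lambda)$.

Each move introduces at most one root, so $n_c\le k+|r_0(U)|$. The final potential is at least $\xi z|U|$, so Lemmas 3.1 and 3.2 give
$$k\ln(1+\xi)+\xi z|U|\le\Psi_0 .$$
We have $\xi\ge\ln(1+\xi)\ge\xi/(1+\xi)$ and $\xi=\varepsilon^2/48$. Therefore
$$k+z|U|\le\frac{1+\xi}\xi\Psi_0\le(1+\varepsilon)(\alpha\nu+ze^{-\alpha}n)+C_\varepsilon\nu. \tag{4.1}$$

For (a), take $z=0$ and use $|r_0(U)|\le n_0$. For (b), take $z=1$, $\alpha=\ln m$, and $r_0(i)=i$ for all $i$. Then $K_0=0$, $|r_0(U)|=|U|$, and $e^{-\alpha}n=\nu$. Both size bounds follow from (4.1). ∎

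### 4.2. Uniform two-grid convergence

Combining Theorem 4.2 with (2.5) gives a convergence factor that does not involve the row length.

**Theorem 4.3 (Uniform two-grid convergence).** *For the aggregation of Theorem 4.2(b) and $\omega$-Jacobi postsmoothing with $0<\omega<1$,*
$$\|E_{\rm TG}\|_A^2\le1-\frac{2\omega(1-\omega)}{(1+\varepsilon)(2\gamma+1)} .$$

Below, $L$ denotes the Laplacian of a simple graph with unit weights.

**Corollary 4.4.** *Let $A$ be as in Section 2.1. Rooted aggregations with the following properties exist.*

1. *As $m\to\infty$, $n_c\le(1+o(1))n\ln m/m$ and $\beta\le(1+o(1))(2\gamma+1)$. The $o(1)$ terms depend only on $m$.*
2. *If $A=L+\sigma I$ for a $q$-regular graph and $0<\sigma\le1$, then $n_c\le(1+o(1))n\ln q/q$ and $\beta\le3+o(1)$ as $q\to\infty$.*
3. *If every row has at least $\varphi n$ strong connections, where $\varphi>0$, then $n_c\le(2\ln n+70)/(\theta\varphi)$ and $\beta\le2+4\eta/\varphi$.*

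*Proof.* For item 1, take $\varepsilon=(\ln m)^{-1/4}$ in Theorem 4.2(b). For item 2, note that $m=q$ and $\gamma=1+\sigma/q$. For item 3, take $\varepsilon=1$ and use (2.3) and $m\le n$. ∎

Item 3 covers a class of the dense matrices left aside in [3]. Item 2 can cost asymptotically nothing in coarse size. On a regular graph, PMIS computes the random greedy independent set. For $q$-regular graphs, the expected density of this set tends to $\frac12(1-(q-1)^{-2/(q-2)})$ as the girth grows [20, Corollary 3], and this quantity is $(1+o(1))\ln q/q$.

**Remark 4.5.** The usual estimates cannot give item 2. Suppose the graph is also triangle-free. The indicator vector of a nonroot point has $V_G\ge q/2$, while its energy within its aggregate is $1+\sigma$. Bounds obtained aggregate by aggregate are thus at least $q/4$. Bounds that compare every vector with its root values fail too. For the indicator vector $x$ of the root set,
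$$\sum_id_i(x_i-x_{r(i)})^2\ge\frac{n-n_c}{n_c}\|x\|_A^2,$$
and the factor is at least of order $q/\ln q$. Lemma 4.1 avoids this loss by using root values only for low frequencies.

## 5. Lower bounds

We now examine three classes of matrices, each of which rules out one improvement of Theorem 4.2. We repeatedly use the following consequence of (2.4): for any vectors $x^1,x^2,\dots$,
$$\beta\sum_j\|x^j\|_A^2\ge\sum_j\sum_GV_G(x^j). \tag{5.1}$$
If $G$ has $k+1$ points, all with $d_i\ge d$, then a vector equal to $1$ at one point of $G$ and $0$ at the others has $V_G\ge dk/(k+1)$.

### 5.1. Graphs with bridges: independent roots

The roots in Theorem 4.2 may be adjacent. An elementary example shows that this is necessary.

**Proposition 5.1.** *For every $q\ge3$ there is a graph with degrees $q-1$ and $q$ such that, for every $\sigma>0$, the matrix $A=L+\sigma I$ has the following properties.*

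1. *Every rooted aggregation with pairwise nonadjacent roots has $\beta\ge q/(2+2\sigma n)$.*
2. *With positive probability, CF-UA returns an aggregation with $\beta\ge q/(1+\sigma n)$.*

*Proof.* A *block* is a complete graph on $q+1$ vertices with one edge removed. Call one endpoint of the removed edge its *port*. Start with a path $v_1v_2v_3$. Join its vertices to the ports of disjoint blocks, one edge per block, until each $v_i$ has degree $q$. Every edge at a vertex $v_i$ is then a bridge whose endpoints have degree $q$.

If the roots are nonadjacent, one of $v_1,v_2$ is not a root. Some aggregate $G$ therefore contains both endpoints of such a bridge. The indicator vector $x$ of one side of that bridge has $\|x\|_A^2\le1+\sigma n$ and $V_G(x)\ge q/2$. This proves item 1.

For item 2, mark $v_2$. In each block attached to $v_1$ or $v_3$, also mark one neighbor of the port inside the block. The marked vertices are pairwise nonadjacent and have degree $q$. With positive probability they receive the largest random numbers, and then they all become roots. In that event $v_2$ is the only root adjacent to $v_1$ or $v_3$, so the path lies in one aggregate $G$.

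Delete the two path edges. Let $x=1$ on the component of $v_1$, $x=-1$ on that of $v_3$, and $x=0$ elsewhere. Then $\|x\|_A^2\le2+\sigma n$ and $V_G(x)\ge2q$. ∎

Here $s=q+1$, and $\eta\to1$ as $\sigma\to0$. Thus (1.2) is attained in the limit for $\theta=1$. Taking many disjoint copies makes the probability in item 2 as close to $1$ as desired. In contrast, since $m\ge q-1$, Corollary 4.4 gives $\beta\le3+o(1)$ on the same matrices when $\sigma\le1$ and $q\to\infty$.

### 5.2. Random graphs with hubs: the rate $e^{-\alpha}$

The next lemma is a quantitative form of the classical fact that random graphs have no small dominating sets; compare [13, 14].

**Lemma 5.2.** *Fix $b_1\in(0,1)$. For all large $q$ there is a graph $H$ on $q^2$ vertices with all degrees in $[q-q^{2/3},q+q^{2/3}]$ and with the following property. For every set of $k$ vertices, at least*
$$\tfrac12q^2\bigl(e^{-k/q}-q^{-b_1}\bigr)$$
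*vertices lie outside the set and have no neighbor in it.*

*Proof.* Include each edge independently with probability $1/q$. By Chernoff's inequality and a union bound, the degree condition holds with probability $1-o(1)$.

The second condition is vacuous for $k>b_1q\ln q$. For a fixed set of size $k\le b_1q\ln q$, the number of vertices in question is binomial with mean
$$(q^2-k)(1-1/q)^k=(1-o(1))q^2e^{-k/q}\ge(1-o(1))q^{2-b_1},$$
uniformly in $k$. By Chernoff's inequality, it falls below $\frac12q^2e^{-k/q}$ with probability at most $\exp(-q^{2-b_1}/20)$. There are only $\exp(O(q\ln^2q))$ such sets, so a union bound completes the proof. ∎

**Theorem 5.3 (Optimality of the rate).** *Fix $b\in(0,1)$. For all large $q$ there is a graph such that, for every $0<\sigma\le1$, the matrix $A=L+\sigma I$ has the following properties.*

1. *CF-UA always returns the same aggregation, with $n_0=n/s$ aggregates. The quantities $m$, $s$, and $K_0$ are all $(1+o(1))q$, and $\gamma=1+o(1)$.*
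2. *For $0\le\alpha\le b\ln m$, every rooted aggregation with $n_c\le n_0+\alpha n/m$ satisfies*
$$\beta\ge\frac{e^{-\alpha}K_0}{25}.$$

*Proof.* Take $H$ from Lemma 5.2 with $b_1=(1+b)/2$, and form $J=q+\lceil q^{2/3}\rceil+2$ disjoint copies of it. For each vertex $v$ of $H$, add a *hub* adjacent to the $J$ copies of $v$. Then $n=q^2(J+1)$ and $s=J+1$. All degrees are $q(1+O(q^{-1/3}))$, and hence so is $m$.

The hubs are pairwise nonadjacent and have larger degree than every other point. Every other point is adjacent to exactly one hub. The first PMIS round therefore selects exactly the $q^2$ hubs, and item 1 follows.

Now consider any rooted aggregation, and let $k_j$ be the number of roots in copy $j$. A nonroot point with no adjacent root in its own copy must be assigned to its hub. Let $R$ be the number of nonroot points assigned to hubs. Lemma 5.2, convexity, and $\sum_jk_j\le n_c$ give
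$$R\ge\frac{q^2}2\sum_{j=1}^J\bigl(e^{-k_j/q}-q^{-b_1}\bigr)\ge\frac{q^2J}2\bigl(e^{-n_c/(qJ)}-q^{-b_1}\bigr).$$

Let $x^j$ be the indicator vector of copy $j$. Exactly $q^2$ edges leave that copy, so $\|x^j\|_A^2\le2q^2$. If an aggregate $G$ consists of a hub as root and $k\ge1$ other points, these points lie in distinct copies. With $d_{\min}=\min_id_i$, it follows that
$$\sum_jV_G(x^j)\ge d_{\min}\frac{k^2}{k+1}\ge\frac{d_{\min}k}2 .$$
By (5.1),
$$\beta\ge\frac{d_{\min}R}{4q^2J}\ge\frac{d_{\min}}8\bigl(e^{-n_c/(qJ)}-q^{-b_1}\bigr).$$

Under the hypothesis of item 2,
$$\frac{n_c}{qJ}\le1+\alpha\bigl(1+O(q^{-1/3})\bigr)=1+\alpha+o(1),$$
and $q^{-b_1}=o(e^{-\alpha})$. Both estimates are uniform in $\alpha$. Since $d_{\min}=(1+o(1))K_0$ and $8e<25$, the claim follows. ∎

On these matrices CF-UA uses the smallest possible number of rooted aggregates, since no such aggregate has more than $s$ points. Enlarging its coarse grid by a bounded factor leaves $\beta$ linear in $s$, however the roots and assignments are chosen. Moreover, $n_c\le b\,n\ln m/m$ forces $\beta\ge m^{1-b-o(1)}$. The leading coefficient $1$ of $n\ln m/m$ in Corollary 4.4 is therefore optimal, even on matrices that have much smaller dominating sets.

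### 5.3. Hypercubes: the constant $2\gamma+1$

**Theorem 5.4 (Optimality of the constant).** *For every $\theta\in(0,1]$, every $\gamma>1$, and every integer $m\ge1$, there is a matrix as in Section 2.1 with these parameters such that every rooted aggregation satisfies*
$$\beta\ge(2\gamma+1)\,\frac{1-2n_c/n}{1+4/m}.$$

*Proof.* Let $\Omega=\{-1,1\}^m\times\{1,\dots,J\}$ and $\sigma=\min\{1/m,(\gamma-1)m\}$. Join $(v,k)$ and $(v',k)$ with weight $1$ when $v$ and $v'$ differ in exactly one coordinate. For $k\ne k'$, join $(v,k)$ and $(v,k')$ with weight $((\gamma-1)m-\sigma)/(J-1)$. Choose $J\ge2$ so large that this weight is below $\theta$.

Give every row the diagonal entry $d=\gamma m$, so that its sum is $\sigma$. The strong connections are exactly the hypercube edges, and (2.2) returns the prescribed $\gamma$ and $m$.

The coordinate vectors $\chi^j(v,k)=v_j$, $j=1,\dots,m$, satisfy $A\chi^j=(2+\sigma)\chi^j$. Given a rooted aggregation, define
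$$f^j_i=\chi^j_i-\chi^j_{r(i)},\qquad x^j=\chi^j+tf^j,\qquad t=\frac1{2\gamma}.$$
At a root, all $f_i^j$ vanish. At a nonroot point $i$, we have $f_i^j=2\chi_i^j$ for the direction $j$ of the edge from $i$ to $r(i)$, and $f_i^j=0$ for every other $j$. Hence
$$\sum_j\|f^j\|^2\le4n,\qquad \sum_j(\chi^j)^Tf^j\le2n .$$

We claim that $f^j_if^j_{i'}\ge0$ whenever $w_{ii'}>0$. Otherwise $\chi^j_i\ne\chi^j_{i'}$, so $\{i,i'\}$ is a hypercube edge in direction $j$. Then $f_i^j\ne0$ forces $i'=r(i)$, and so $f^j_{i'}=0$, a contradiction. The claim gives $\|f^j\|_A^2\le d\|f^j\|^2$.

Using $4td=2m$, $\sigma\le1/m$, and $t\le1/2$, we obtain
$$\sum_j\|x^j\|_A^2\le(2+\sigma)mn+4t(2+\sigma)n+4t^2dn\le\bigl(2m(1+t)+7\bigr)n\le2m(1+t)\Bigl(1+\frac4m\Bigr)n .$$

On an aggregate $G$, the vector $x^j$ differs from $(1+t)f^j$ by a constant. If $G$ has $k$ nonroot points, they lie in $k$ distinct directions from the root. Thus
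$$\sum_jV_G(x^j)=4d(1+t)^2\frac{k^2}{k+1}\ge4d(1+t)^2(k-1).$$
The numbers $k-1$ sum to $n-2n_c$ over all aggregates, and $4d=2m/t$. By (5.1),
$$\beta\ge\frac{1+t}t\cdot\frac{1-2n_c/n}{1+4/m}.$$
Finally, $(1+t)/t=2\gamma+1$. ∎

For $1<\gamma\le1+m^{-2}$ the weak edges have weight zero, and the matrix is a shifted Laplacian of an $m$-regular graph. The constant $3$ in Corollary 4.4 is therefore optimal as well.

## 6. Conclusions

For symmetric positive definite M-matrices with nonnegative row sums, we have determined the worst-case exchange between coarse size and two-grid convergence for rooted aggregates as the number $m$ of strong connections grows. The linear dependence on the row length in the CF-UAMG bound is unavoidable if the roots are independent, or if the coarse grid may grow only by a bounded factor. Without these restrictions, each further $n/m$ aggregates asymptotically divides that part of the bound by $e$, until the level $2\gamma+1$ is reached. Neither the rate nor, for coarse grids of size $o(n)$, the final level can be improved.

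The results concern two grids, and the lower bounds concern rooted aggregates only. The size bound in Theorem 4.2(b) is below $n$ only when $m$ is about $80$ or more, so it does not improve the theory for short stencils. Whether a setup phase of nearly linear cost can achieve the same exchange remains open.
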